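\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Dc}{{\cal D}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\nn}{{\bf n}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ip}[2]{\langle #1\cdot #2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Minimax Order-Optimal Potential for\\ Max Scalar Scheduling on Fixed Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max scalar policy schedules a network of constrained queues using the gradient of a potential as its weights. Many potentials are throughput optimal; we ask which has the smallest worst-case backlog. We consider fixed routes with $H$ hops in total, bounded Markov modulated arrivals and service constraints, and flow rates that can all be raised by $\epsilon$ without leaving the capacity region. We construct a convex non diagonal potential, depending only on the routes, whose policy is non idling and has mean backlog $O(H/\epsilon)$. The constant depends only on batch size and burstiness. For every set of routes and small $\epsilon$, some i.i.d.\ input forces backlog $\Omega(H/\epsilon)$ on every non anticipating policy. If the $F$ flows have separate queues, a variant keeps the backlog of each flow with $h_f$ hops at $O((h_f+\log F)/\epsilon)$. The two classical families of potentials cannot do this. On one route of $h$ hops, the worst-case constant is $\Omega(h^2)$ for every diagonal potential whose weights increase strictly from zero to infinity, and for every quadratic potential meeting the usual positivity and boundary conditions.
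\end{abstract}

\section{Introduction}

Wireless networks and packet switches are commonly modelled as systems of queues that cannot all be served at once. Tassiulas and Ephremides~\cite{te} showed that the back-pressure policy stabilizes such a system at every load inside its capacity region. The policy needs no statistics and has no memory: in every slot it maximizes a linear function whose coefficients are read from the current queue lengths.

Leonardi~\cite{leonardi}, extending work of Meyn~\cite{meyn} and of Ross and Bambos~\cite{rb}, placed back-pressure in a large family. A potential $G$ defines the {\em $\nabla G$-max scalar} policy, which gives the queues the weights $\nabla G(X)$. That paper allows multi-hop routes, time-varying constraints, and potentials that are neither quadratic nor diagonal, and gives conditions for throughput optimality. It leaves open how off-diagonal weights affect delay.

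Throughput does not distinguish among these potentials, so it is natural to rank them by backlog. Which potential is best? Is anything gained by one that is both non quadratic and non diagonal? Is anything lost by using a potential at all, instead of a policy that knows the statistics and remembers the past?

We answer these questions for the worst case over arrivals and service constraints, up to absolute constants. For a single route with queue lengths $x_1,\dots,x_h$, listed from the ingress, a best potential is
\begin{equation}
G(X)=\frac12\,\EE\Big[\max_{1\le i\le h}e^{-(\xi_1+\dots+\xi_i)/h}\,(x_1+\dots+x_i)^2\Big],
\label{intro}
\end{equation}
where the $\xi_i$ are independent exponential variables of mean one. This is a deterministic function with a closed form. Its worst-case backlog is linear in $h$, and no policy does better by more than a constant factor. Diagonal potentials with increasing weights lose a factor of order $h$, and so do quadratic potentials satisfying the conditions of~\cite{leonardi}.

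Sect.~\ref{s-model} fixes the model and the performance measure, and Sect.~\ref{s-prev} compares our results with earlier ones. Sect.~\ref{s-drift} states the drift criterion we use. The results are in Sect.~\ref{s-main}, and Sect.~\ref{s-concl} concludes. Proofs are in the appendices.

\section{Preliminary Definitions and Notation}
\label{s-model}

We follow the model of~\cite{leonardi}. Time is slotted and there are $M$ virtual queues. Vectors are rows, $\ip{\cdot}{\cdot}$ is the inner product, $e_m$ is a unit vector, and $\one$ is the all-ones vector. Inequalities, minima and absolute values of vectors are component-wise.

The routing matrix $R$ has entry $(k,m)$ equal to one if queue $k$ feeds queue $m$, and zero otherwise. Each queue feeds at most one queue, and there are no cycles. Each of $F$ flows enters at a given queue and follows $R$ until it leaves. The route of flow $f$ has $h_f$ queues. Let $n_m\ge1$ be the number of routes through queue $m$, and put
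\[
\nn=(n_1,\dots,n_M),\qquad H=\sum_f h_f=\sum_m n_m .
\]
The routes are {\em disjoint} if $\nn=\one$. This is the usual arrangement with one virtual queue per flow and hop; different flows may still share links and interfere.

In slot $t$ the scheduler sees a finite set $\Dc_t\subset\NN^M$ of feasible vectors, closed under decreasing components. It selects $D_t\in\Dc_t$ with $D_t\le X_t$. With $A_t$ the exogenous arrivals and $X_0$ deterministic,
\[
X_{t+1}=X_t+A_t-D_t(I-R).
\]
We mostly work with $Y_t=X_t(I-R)^{-1}$ and $W_t=A_t(I-R)^{-1}$. The component $y_m$ counts the customers in queue $m$ or upstream of it, and
\[
Y_{t+1}=Y_t+W_t-D_t .
\]
Throughout, vectors called $X$ and $Y$ are linked by $X=Y(I-R)$.

\subsection{Max Scalar Policies}

Write a potential as $G(X)=V(Y)$. Its vector of {\em pressures} is
\[
P=(p_1,\dots,p_M)=\nabla G(X)(I-R)^T=\nabla V(Y).
\]
The $\nabla G$-max scalar policy $\pi_G$ selects
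\[
D_t\in\argmax_{D\in\Dc_t,\ D\le X_t}\ip{P_t}{D}.
\]
All our statements hold for every non anticipating way of breaking ties. The boundary condition imposed in~\cite{leonardi} is
\begin{equation}
p_m\le0\quad\mbox{whenever $X\ge0$ and $x_m=0$.}
\label{boundary}
\end{equation}

\subsection{Admissible Inputs and Backlog}

\begin{definition}
\label{d-adm}
The input $(A_t,\Dc_t)$ is {\em $(\epsilon,b,\sigma)$-admissible}, where $\epsilon>0$, if:
\begin{enumerate}
\item each flow brings at most $b$ customers per slot, and $D\le b\nn$ for all $D\in\Dc_t$;
\item there are random vectors $D^*_t$ in the convex hull of $\Dc_t$ and $U_t$ with $|U_t|\le\sigma\nn$ such that
\begin{equation}
\EE[\,W_t-D^*_t+U_{t+1}-U_t\mid\Hc_t\,]\le-\epsilon\nn ,
\label{slack}
\end{equation}
where $(\Hc_t)$ is a filtration to which $(X_t)$ is adapted.
\end{enumerate}
\end{definition}

Thus $\epsilon$ is the spare rate per flow, $b$ is the batch size, and $\sigma$ measures burstiness. Averaging (\ref{slack}) over time shows that $\epsilon\le b$.

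Suppose that condition 1 holds and that the flow rates stay in the capacity region when each is raised by $\epsilon$. If the input is i.i.d., (\ref{slack}) holds with $\sigma=0$. Suppose instead that it is modulated by a finite irreducible Markov chain $S_t$. Then we can choose $D^*_t=D^*(S_t)$ so that $\varphi(S)=\EE[W_t\mid S_t=S]-D^*(S)$ has stationary mean $\bar\varphi\le-\epsilon\nn$. Let $\tau$ be the hitting time of a reference state. The function $u(S)=\EE_S\sum_{t<\tau}(\varphi(S_t)-\bar\varphi)$ solves the Poisson equation. Hence $U_t=u(S_t)$ gives (\ref{slack}) with $\sigma=2b\max_S\EE_S\tau$.

\begin{definition}
The {\em mean backlog} under a policy $\pi$, and the {\em backlog constant} of $\pi$ on given routes, are
\[
\Bc=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|X_t\|_1,\qquad
K(\pi)=\sup\frac{\epsilon\,\Bc}{b(b+\sigma)} .
\]
The supremum is over all $(\epsilon,b,\sigma)$, all inputs admissible with these parameters, and all initial states.
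\end{definition}

The normalization makes $K$ independent of the unit in which customers are counted. If $K(\pi)<\infty$, the mean backlog is finite for every bounded Markov modulated input inside the capacity region. In this sense $\pi$ is throughput optimal. Little's law converts $\Bc$ into a mean delay.

\section{Previous Work and Paper Contribution}
\label{s-prev}

Back-pressure corresponds to $G=\frac12\sum_m x_m^2$~\cite{te,nmr}. Diagonal potentials with non linear weights are treated, among others, in~\cite{sw}, and non diagonal quadratic potentials for single-hop traffic in~\cite{rb}. General potentials appear in~\cite{meyn,leonardi}. Meyn also obtains approximate heavy-traffic optimality for a given network, from a potential built out of that network's data. Our question concerns one potential that must serve all inputs, and the dependence of its backlog on the size of the network.

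The quadratic cost of long routes under back-pressure is well known. For i.i.d.\ arrivals, Bui, Srikant and Stolyar~\cite[Theorem~3]{bss} bound the backlog of a flow by a constant times $F\max_f h_f^2$ divided by its spare rate. Stolyar~\cite{stolyar} shows that, in a sufficiently loaded tandem, individual queues do grow linearly with the number of hops. Simply dropping the downstream term from the pressure can destroy stability in multi-hop networks~\cite{bdw-mw}.

The main remedies leave the max scalar class. The policies of~\cite{bss,jjs,sm} schedule on auxiliary counters instead of the real queues. In~\cite{bss} the real queues are proved stable, and their reduction is shown by simulation. The proportional scheduler~\cite{walton,bdw-fifo} maximizes a concave function. It is proved maximally stable, and its better delay scaling is argued from related product-form networks. Delays linear in the hop count are proved in~\cite{js,hlw}, at a fraction of the capacity region. We know of no earlier bound linear in the route lengths, throughout the capacity region and for arbitrary time-varying constraints, for a policy that uses only the current queue lengths and constraints.

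This paper makes three contributions. i) Theorems~\ref{t-main} and~\ref{t-flow} give such bounds, for the whole network and for each flow. ii) Theorem~\ref{t-all} shows that the first bound is optimal up to an absolute constant, for every set of routes. iii) Theorems~\ref{t-diag} and~\ref{t-quad} extend the quadratic lower bound from back-pressure to the diagonal and quadratic families.

Two ingredients come from online learning. One is to smooth a maximum by a random perturbation~\cite{alst}. The other is Kalai and Vempala's use of the memoryless property to bound the probability that the maximizer changes~\cite{kv}. There the coordinates are perturbed independently. Here the perturbations accumulate along the route, which is what enforces (\ref{boundary}). Our handling of the restriction $D\le X_t$ is a quantitative version of~\cite[Lemma~3]{leonardi}.

\section{A Lyapunov Drift Criterion}
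\label{s-drift}

The criteria of~\cite{leonardi} are asymptotic in $\|X\|$. We need one with explicit constants.

\begin{lemma}
\label{l-drift}
Let the input be $(\epsilon,b,\sigma)$-admissible. Let $V\in C^1(\RR^M)$ be convex with $P=\nabla V\ge0$, and suppose that for all $Y\in\RR^M$:
\begin{enumerate}
\item $p_m(Y)=0$ whenever $x_m\le0$;
\item for some function $\ell$, $\ \sum_m n_m|p_m(Y')-p_m(Y)|\le\ell(Y)\,\eta$ whenever $|Y'-Y|\le\eta\nn$ and $\eta\le b$.
\end{enumerate}
Then, under the max scalar policy, $\Lc_t=V(Y_t)+\ip{P_t}{U_t}$ satisfies
\begin{equation}
\EE\Lc_{t+1}-\EE\Lc_t\le-\epsilon\,\EE\ip{P_t}{\nn}+\tfrac32\,b(b+\sigma)\,\EE\,\ell(Y_t).
\label{drift}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{a-drift}. The lemma asks for a potential whose total pressure is comparable to the total backlog, while $\ell$ is small. Back-pressure on $h$ hops has $\ell=O(h)$, but its total pressure can be as small as the length of one queue.

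\section{Main Results}
\label{s-main}

The statements of this section are proved in Appendix~\ref{a-main}.

\subsection{An Order-Optimal Potential}

Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. For $q\ge2$ and $y\in\RR^h$ put
\begin{equation}
\theta_i=e^{-(\xi_1+\dots+\xi_i)/(2h)},\qquad
Z(y)=\max_{i\le h}\theta_i\,y_i^+,\qquad
V_{h,q}(y)=\frac1q\,\EE\,Z(y)^q .
\label{route}
\end{equation}

\begin{definition}
The {\em record potential} of the network is $G^*(X)=V^*(Y)$, where
\begin{equation}
V^*(Y)=\min\Big\{\sum_f V_{h_f,2}(y^f)\ :\ \sum_f y^f=Y\Big\}.
\label{split}
\end{equation}
Here $y^f$ is a real vector supported on the route of $f$, with its entries read from the ingress to the exit.
\end{definition}

For disjoint routes there is nothing to minimize, and $G^*$ is the sum over the flows of (\ref{intro}). The name reflects the fact that only a strict record of $y_1,\dots,y_h$ can attain the maximum in (\ref{route}). An empty queue is never a record, so it gets no pressure.

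\begin{theorem}
\label{t-main}
For any routes, any $(\epsilon,b,\sigma)$-admissible input and any initial state, the $\nabla G^*$-max scalar policy satisfies
\[
\Bc\le70\,H\,\frac{b(b+\sigma)}{\epsilon}.
\]
The policy is non idling: $D_t$ is always a maximal element of $\{D\in\Dc_t:D\le X_t\}$.
\end{theorem}

{\bf Remark:} $G^*$ is convex and homogeneous of degree two. It does not depend on the rates, the constraints, or $\epsilon,b,\sigma$. It meets the growth and orientation conditions of~\cite{leonardi}. We do not claim the second-order regularity assumed there, and we do not use the stability theorems of that paper.

A larger exponent protects every flow separately.

\begin{theorem}
\label{t-flow}
Let the routes be disjoint, and let $B^f_t$ be the number of customers of flow $f$ at time $t$. Put $q=2+\ln F$, $L_f=16h_f+q-1$ and $V(Y)=\sum_f L_f^{1-q}V_{h_f,q}(y^f)$, where $y^f$ is the restriction of $Y$ to route $f$. For any $(\epsilon,b,\sigma)$-admissible input, the max scalar policy of this potential satisfies
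\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\Big[\max_f\frac{B^f_t}{17h_f+\ln F}\Big]\le63\,\frac{b(b+\sigma)}{\epsilon}.
\]
\end{theorem}

No sampling is needed to compute the weights. Let $\Pi$ denote a Poisson counting process of rate one.

\begin{proposition}
\label{p-form}
Let $0<y_1\le\dots\le y_h$, $a_i=2h\ln y_i$ and $\beta=q/(2h)$. Then
\[
qV_{h,q}(y)=\frac{y_h^q}{(1+\beta)^h}+\sum_{k<h}\frac{\beta\,\rho_k\,y_k^q}{(1+\beta)^{k+1}},
\]
where $\rho_{h-1},\dots,\rho_1$ are given by
\[
\rho_k=\Pr\{\Pi(a_h-a_k)<h-k\}-\sum_{k<i<h}\Pr\{\Pi(a_i-a_k)=i-k\}\,\rho_i .
\]
If some initial entries of $y$ vanish, their terms are omitted.
\end{proposition}

For instance, two hops give $G^*=\frac29(x_1+x_2)^2+\frac19x_1^6/(x_1+x_2)^4$. For disjoint routes, reverse-mode differentiation of the formula yields the pressures of flow $f$ in $O(h_f^2)$ evaluations of elementary functions. If routes join, one solves the convex program (\ref{split}). In both cases the schedule then comes from one maximum weight computation, as for back-pressure.

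\subsection{Lower Bounds}

\begin{theorem}
\label{t-all}
For any routes and any $0<\epsilon\le1/8$ there is an i.i.d.\ $(\epsilon,1,0)$-admissible input on which every non anticipating policy has $\Bc\ge H/(100\epsilon)$. Consequently
\[
\frac{H}{100}\le\inf_\pi K(\pi)\le K(\pi_{G^*})\le70H .
\]
On a single route of $h$ hops that starts empty, the same input forces $\Bc\ge\frac{h(h+1)}2\big(\frac1{100\epsilon}-2\big)$ on every such policy that never serves a queue shorter than its successor.
\end{theorem}

The last sentence covers every potential $\sum_m g(x_m)$ with $g'$ strictly increasing. One might hope to escape it by using a different function at each hop. In the worst case this does not help.

\begin{theorem}
\label{t-diag}
Consider a single route of $h\ge5$ hops. Let $G(X)=\sum_m g_m(x_m)$, where each $g'_m$ is strictly increasing and unbounded, with $g_m'(0)=0$. Then $K(\pi_G)\ge(h-4)^2/768$.
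\end{theorem}

The inputs in this proof have period two and large batches, and the initial state is chosen to suit $G$. For quadratic potentials, i.i.d.\ inputs with unit batches suffice, from any initial state.

\begin{theorem}
\label{t-quad}
Consider a single route of $h\ge3$ hops. Let $G(X)=\frac12XQX^T$, with $Q$ symmetric, be positive on $\RR_+^h\setminus\{0\}$ and satisfy (\ref{boundary}). For each $0<\epsilon\le1/20$ there is an i.i.d.\ $(\epsilon,1,0)$-admissible input on which $\pi_G$ has
\[
\Bc\ge\frac{(h-2)^2}{200\,\epsilon}-c_Q ,
\]
where $c_Q$ depends only on $Q$. Hence $K(\pi_G)\ge(h-2)^2/200$.
\end{theorem}

\section{Conclusions}
\label{s-concl}

On fixed routes, one potential determined by the routes attains the best worst-case backlog of any non anticipating policy, up to an absolute constant. Diagonal and quadratic potentials, under the hypotheses of Theorems~\ref{t-diag} and~\ref{t-quad}, miss it by a factor of the order of the route length. The generality allowed in~\cite{meyn,leonardi} therefore has a real effect on delay.

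The optimality is a worst-case statement for an additive rate margin. We do not claim that $G^*$ beats back-pressure on every input, and the constants have not been optimized. Also, the pressure of a queue depends on its whole route, and on any routes that join it. We leave open how much is lost when it may depend only on nearby queues, and what happens with adaptive routing.

\appendices

\section{Proof of the Lemma in Section~\ref{s-drift}}
\label{a-drift}

\pf{Lemma~\ref{l-drift}}
Write $X,Y,P,\ell$ for the values at time $t$. Convexity, and integration of hypothesis 2 along a segment, give
\begin{equation}
0\le V(Y')-V(Y)-\ip{P}{(Y'-Y)}\le\ell b^2/2\qquad\mbox{if }|Y'-Y|\le b\nn .
\label{taylor}
\end{equation}

We first bound the cost of the restriction $D\le X$. Fix $D\in\Dc_t$. Split the queues into two classes by the parity of their distance to the exit, so that no queue feeds another of its class. Fix one class. Let $Y'$ be obtained from $Y$ by subtracting $\min(d_m,x_m)$ from each coordinate in the class, and $Y''$ by subtracting $d_m$.

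Along the segment from $Y'$ to $Y''$, only coordinates $m$ of the class with $d_m>x_m$ vary. The corresponding queue coordinates stay in $[x_m-d_m,0]$. Hence $V(Y')=V(Y'')$ by hypothesis 1, and (\ref{taylor}) gives $\ip{P}{(Y'-Y'')}\le\ell b^2/2$. Adding the two classes,
\[
\ip{P}{\min(D,X)}\ge\ip{P}{D}-\ell b^2 .
\]
The vector $\min(D,X)$ is available to the policy. Taking a convex combination over $D$, we obtain $\ip{P}{D_t}\ge\ip{P}{D^*_t}-\ell b^2$.

Since $|W_t-D_t|\le b\nn$, (\ref{taylor}) and hypothesis 2 now give
\begin{align*}
V(Y_{t+1})&\le V(Y)+\ip{P}{(W_t-D^*_t)}+\tfrac32\ell b^2,\\
\ip{P_{t+1}}{U_{t+1}}&\le\ip{P}{U_{t+1}}+\ell b\sigma .
\end{align*}
Add these, subtract $\Lc_t$, and use (\ref{slack}), noting that $P\ge0$ is $\Hc_t$-measurable.
\eop

\section{Proofs of the Results in Section~\ref{s-main}}
\label{a-main}

We start with two lemmas on the potentials.

\begin{lemma}
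\label{l-route}
$V_{h,q}$ is convex and $C^1$ on $\RR^h$. Let $p=\nabla V_{h,q}$, $N(y)=(\EE Z(y)^q)^{1/q}$ and $\hat y=\max_i y_i^+$. Then $p\ge0$, and:
\begin{itemize}
\item[(a)] $p_i(y)>0$ if and only if $y_i>\max(0,y_1,\dots,y_{i-1})$;
\item[(b)] $N(y)\ge e^{-1/2}\hat y$, and $e^{-1/2}N(y)^{q-1}\le\|p(y)\|_1\le N(y)^{q-1}$;
\item[(c)] if $\|y'-y\|_\infty\le\eta$, then $\|p(y')-p(y)\|_1\le(16h+q-1)\,\eta\,(N(y)+\eta)^{q-2}$.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{l-route}}
The function $Z$ is convex, non negative and $1$-Lipschitz for $\|\cdot\|_\infty$. In particular $V_{h,q}$ is convex. If $\hat y>0$, the maximizing index $J$ in (\ref{route}) is almost surely unique. Dominated convergence then shows that $V_{h,q}$ is differentiable at $y$, with
\begin{equation}
p(y)=\EE\big[\theta_J\,Z^{q-1}e_J\big].
\label{grad}
\end{equation}
If $\hat y=0$ the gradient is zero, and (\ref{grad}) holds with any $J$. Continuity of $p$ will follow from (c).

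(a) The $\theta_i$ decrease strictly, so $J=i$ and $Z>0$ force the stated inequality. Conversely, if it holds, then $J=i$ whenever $\xi_2,\dots,\xi_i$ are small enough and $\xi_{i+1}$ is large enough.

(b) By Jensen's inequality, $N\ge\hat y\,\EE\theta_h\ge e^{-1/2}\hat y$. If $\hat y>0$, then $Z/\hat y\le\theta_J\le1$, so (\ref{grad}) gives $N^q/\hat y\le\|p\|_1\le N^{q-1}$. The claim follows.

(c) Let $Z',J'$ correspond to $y'$, with the same $\xi_i$. From (\ref{grad}),
\begin{equation}
\|p(y')-p(y)\|_1\le\EE\big|Z'^{\,q-1}-Z^{q-1}\big|+2\,\EE\big[\min(Z,Z')^{q-1};\,J\ne J'\big].
\label{two}
\end{equation}
The first term is at most $(q-1)\eta\,\EE(Z+\eta)^{q-2}$. The second vanishes unless both vectors have a positive entry. In that case we claim that
\begin{equation}
\EE\big[Z^{q-1};\,J<J'\big]\le4h\eta\,\EE Z^{q-2}.
\label{switch}
\end{equation}

Fix $k<h$ with $y_k>0$, and condition on all $\xi_i$ with $i\ne k+1$. The remaining variable $\chi=\theta_{k+1}/\theta_k$ satisfies $\Pr\{\chi<u\}=u^{2h}$ on $[0,1]$. The number $T=\max_{i>k}(\theta_i/\theta_{k+1})y_i^+$ is fixed by the conditioning, and its analogue for $y'$ is at most $T+\eta$.

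Up to a null set, $J=k$ means two things. First, $k$ beats all earlier indices, which is decided by the conditioning. Second,
\[
\chi<u:=\frac{y_k}{\max(T,y_k)} .
\]
On this event $Z=\theta_ky_k$ does not depend on $\chi$. If $y_k>\eta$, the event $J'>k$ requires
\[
\chi\ge\frac{y_k-\eta}{T+\eta}\ge u\,\frac{y_k-\eta}{y_k+\eta}.
\]
Its conditional probability given $J=k$ is therefore at most
\[
1-\Big(\frac{y_k-\eta}{y_k+\eta}\Big)^{2h}\le\frac{4h\eta}{y_k}\le\frac{4h\eta}{Z}.
\]
If $y_k\le\eta$, the last bound exceeds one and holds trivially. Multiplying by $Z^{q-1}$, taking expectations on $\{J=k\}$ and summing over $k$ proves (\ref{switch}).

Apply (\ref{switch}) also with $y$ and $y'$ exchanged. The second term of (\ref{two}) is then at most $16h\eta\,\EE(Z+\eta)^{q-2}$. Finally, $\EE(Z+\eta)^{q-2}\le(N+\eta)^{q-2}$ by the inequalities of H\"older and Minkowski.
\eop

\begin{lemma}
\label{l-net}
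$V^*$ satisfies the hypotheses of Lemma~\ref{l-drift} with $\ell=17H$, for every $b$. If $X\ge0$, then $\ip{P}{\nn}\ge\|X\|_1/e$, and $p_m>0$ exactly when $x_m>0$.
\end{lemma}

\pf{Lemma~\ref{l-net}}
On a sublevel set of the objective in (\ref{split}), the entries of the $y^f$ are bounded above by Lemma~\ref{l-route}(b). Their sums are fixed, so they are also bounded below. Hence the minimum is attained. The function $V^*$ is convex, being a partial minimum of a convex function.

At a minimizer, the derivative of $V_{h_f,2}(y^f)$ in the coordinate of queue $m$ is the same for all flows through $m$. Call it $p_m\ge0$. If $|Y'-Y|\le\eta\nn$, share each component of $Y'-Y$ equally among the flows through that queue. Lemma~\ref{l-route}(c) and $16h_f+1\le17h_f$ give
\begin{equation}
V^*(Y')\le V^*(Y)+\ip{P}{(Y'-Y)}+\tfrac{17}{2}H\eta^2 .
\label{upper}
\end{equation}
Together with convexity, this shows that $V^*$ is differentiable with gradient $P$. For a differentiable convex function and any norm, a Taylor remainder bounded by $\frac L2\|Y'-Y\|^2$ is equivalent to the gradient being $L$-Lipschitz into the dual norm~\cite[Theorem~2.1.5]{nesterov}. For the norm $\max_m|y_m|/n_m$, this is hypothesis 2.

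For a flow $f$ through $m$, let $x^f_m$ be $y^f_m$ minus the preceding entry of $y^f$, taken to be zero at the ingress. Then $x_m=\sum_f x^f_m$. If $p_m>0$, all these terms are positive by Lemma~\ref{l-route}(a). This proves hypothesis 1.

Now let $X\ge0$. We show by induction in the direction of the flow that all $x^f_m\ge0$, and that $p_m=0$ implies $x_m=0$. Only the case $p_m=0$ needs an argument. The earlier entries of each $y^f$ are non negative and non decreasing, so Lemma~\ref{l-route}(a) gives $x^f_m\le0$ for all $f$. These numbers sum to $x_m\ge0$, so they all vanish.

Finally, $\ip{P}{\nn}=\sum_f\|\nabla V_{h_f,2}(y^f)\|_1$. By Lemma~\ref{l-route}(b), this is at least $1/e$ times the sum of the last entries of the $y^f$. That sum is $\|X\|_1$.
\eop

\pf{Theorem~\ref{t-main}}
By (\ref{upper}) with $Y'=Y_t+U_t$, we have $\Lc_t\ge-\frac{17}2H\sigma^2$. Sum (\ref{drift}) over $t<T$, divide by $T$, and use Lemma~\ref{l-net}. This gives $\epsilon\Bc/e\le\frac32\cdot17H\,b(b+\sigma)$, and $\frac32\cdot17e<70$. Every non empty queue has positive pressure, so a vector that is not maximal cannot be a maximizer.
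\eop

\pf{Theorem~\ref{t-flow}}
Let $u_f=N(y^f)/L_f$, with $N$ as in Lemma~\ref{l-route} for $h=h_f$, and let $r=b(b+\sigma)/\epsilon\ge b$. By Lemma~\ref{l-route}, we have $\ip{P}{\one}\ge e^{-1/2}\sum_f u_f^{q-1}$, and Lemma~\ref{l-drift} applies with
\[
\ell=\sum_f(u_f+b/L_f)^{q-2}\le e\sum_f\max(u_f,b)^{q-2}.
\]
Here we used $L_f\ge q-2$. Also $\Lc_t\ge\sum_f(L_fu_f^q/q-\sigma u_f^{q-1})$ is bounded below.

Note that $\frac32e^{3/2}<7$. Considering $u\ge14r$ and $u<14r$ separately gives
\[
7r\max(u,b)^{q-2}\le\tfrac12u^{q-1}+\tfrac12(14r)^{q-1}.
\]
So (\ref{drift}) yields
\[
\EE\Lc_{t+1}-\EE\Lc_t\le\tfrac12\epsilon e^{-1/2}\Big(F(14r)^{q-1}-\EE\sum_f u_f^{q-1}\Big).
\]
The upper time average of $\EE\sum_f u_f^{q-1}$ is thus at most $F(14r)^{q-1}$. By Jensen's inequality, that of $\EE\max_f u_f$ is at most $14rF^{1/(q-1)}\le14er$. To finish, use $B^f_t\le e^{1/2}L_fu_f$, $L_f\le17h_f+\ln F$ and $14e^{3/2}<63$.
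\eop

\pf{Proposition~\ref{p-form}}
Let $\Pi$ have the points $\tau_i=\xi_1+\dots+\xi_i$, with $\Pi(u)=0$ for $u<0$. Put $\Omega=\max_{i\le h}(a_i-\tau_i)$, so that $Z^q=e^{\beta\Omega}$. Define
\[
\rho_k=\Pr\{\Pi(a_i-a_k)<i-k\ \mbox{ for all }k<i\le h\}.
\]
The event $\Omega\ge s$ means that $\Pi(a_i-s)\ge i$ for some $i\le h$. If the last such index is $k<h$, then $\Pi(a_k-s)=k$, because $a_k\le a_{k+1}$. By independence of increments,
\[
\Pr\{\Omega\ge s\}=\Pr\{\tau_h\le a_h-s\}+\sum_{k<h}\Pr\{\Pi(a_k-s)=k\}\,\rho_k .
\]
Integrating against $\beta e^{\beta s}\,ds$ over $\RR$ gives the formula. The same decomposition by the last index, applied to the complement of the event defining $\rho_k$, gives the recursion. Zero entries are handled by continuity, since $0\le\rho_k\le1$.
\eop

We turn to the lower bounds. In proving Theorems~\ref{t-all} and~\ref{t-quad} we may assume $\Bc<\infty$. As $X_t$ has bounded increments, this forces $\EE\|X_t\|_1=o(t)$. For a process $\phi_t=O(1+\|X_t\|_1)$, we write $\overline{\phi}$ for the limit of $T^{-1}\sum_{t<T}\EE\phi_t$. Limits are taken along one sequence of horizons on which the finitely many averages in use all converge. Thus $\overline{\|X\|_1}\le\Bc$.

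\begin{lemma}
\label{l-fluct}
Let the input be driven by i.i.d.\ pairs $(A_t,\zeta_t)$, each independent of the past. Let $\zeta_t\in\{-1,0,1\}$ be symmetric, independent of $A_t$, and of variance $\nu\ge1/2$. Suppose that $\Bc<\infty$ and that a linear function $\phi_t$ of $X_t$ satisfies
\[
\phi_{t+1}-\phi_t=\omega(A_t,|\zeta_t|)-v\zeta_t/2+\iota_t,\qquad v=\pm1,\quad\EE\omega=-\gamma,\quad\iota_t\ge0 .
\]
For an integer $k\ge1$, let $s_t$ be the sign of $\zeta_{t-k^2}+\dots+\zeta_{t-1}$, with $s_t=0$ if this sum is zero or $t<k^2$. Then
\[
\big|\overline{s\phi}+v\mu\big|\le\gamma k^2,\qquad\mbox{where}\quad
\mu=\tfrac12\,\EE|\zeta_1+\dots+\zeta_{k^2}|\ge\tfrac k2\sqrt{\nu/3}.
\]
\end{lemma}

\pf{Lemma~\ref{l-fluct}}
Since $\EE\phi_t=o(t)$, we have $\overline{\iota}=\gamma$. Sum the recursion over the $k^2$ slots before $t$, multiply by $s_t$, and take expectations. The terms with $\phi_{t-k^2}$ and $\omega$ vanish, as one sees by reversing the signs of the $\zeta$'s in this window. The $\zeta$ terms give $-v\mu$. The $\iota$ terms have time average at most $\gamma k^2$ in absolute value.

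The sum $\Sigma$ of $k^2$ of the $\zeta$'s has $\EE\Sigma^2=\nu k^2$ and $\EE\Sigma^4\le3\nu^2k^4$. The bound on $\mu$ follows from H\"older's inequality, $\EE|\Sigma|\ge(\EE\Sigma^2)^{3/2}/(\EE\Sigma^4)^{1/2}$.
\eop

\pf{Theorem~\ref{t-all}}
Give each flow Bernoulli arrivals of rate $\frac12-\epsilon$. Let the $\zeta_t$ be fair signs, and let $v_m=\pm1$ according to the parity of the distance from $m$ to the exit. Let $\Dc_t$ consist of the vectors with $d_m\le n_m(1+v_m\zeta_t)/2$ for all $m$. Taking for $D_t^*$ the largest of them shows that this input is $(\epsilon,1,0)$-admissible.

Apply Lemma~\ref{l-fluct} to $\phi=y_m/n_m$, with $\omega=(W_t)_m/n_m-\frac12$ and with $n_m\iota_t$ the unused service. Here $\gamma=\epsilon$ and $\nu=1$. For $k=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$ we get
\[
-v_m\,\overline{sy_m}\ge n_m(0.288k-\epsilon k^2)\ge\frac{n_m}{100\epsilon}.
\]
Now $x_m$ is $y_m$ minus the sum of $y_i$ over the queues $i$ that feed $m$, and these have $v_i=-v_m$. Therefore
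\begin{equation}
\overline{x_m}\ge-v_m\,\overline{sx_m}\ge\frac{n_m}{100\epsilon}.
\label{each}
\end{equation}
Summing over $m$ proves the first claim.

For the last claim, put $\delta_m=x_m-x_{m+1}$, with $x_{h+1}=0$. This quantity decreases only when queue $m$ is served, hence only when $\delta_m\ge0$, and then by at most $2$. So $\delta_m+2\ge0$ at all times. By (\ref{each}) and $\EE s_t=0$,
\[
\overline{\delta_m}+2\ge-v_m\,\overline{s(\delta_m+2)}\ge\frac1{100\epsilon}.
\]
The claim follows from $\|X\|_1=\sum_m m\,\delta_m$.
\eop

\pf{Theorem~\ref{t-diag}}
We trap the policy in a cycle of length two with long queues. Put $w_m=g_m'$ and $j=h-2$. For $s>0$ let
\[
\kappa_m(s)=\max\{x\in\NN:w_m(x)\le s\},\qquad\kappa(s)=\sum_{m\le j}\kappa_m(s).
\]

{\em The input.} Fix $s>0$ and an integer $k\ge1$. Call queue $m$ {\em active} in slot $t$ if $m+t$ is odd. A batch of $2k$ customers arrives in each slot in which queue $1$ is inactive. The set $\Dc_t$ consists of the integer vectors lying below one of two vectors:
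\begin{itemize}
\item $D^\circ_t$ serves $2k$ at the active queues and $0$ at the others;
\item $D^*_t$ serves, at $m\ne j$, $0$ if $m$ is active and $2k+2$ otherwise; at $j$ it serves $2k$ if $j$ is active and $2$ otherwise.
\end{itemize}
Over two slots, $D^*$ offers $2k+2$ services to each queue. So $U_t=\frac12(W_t-D^*_t+\one)$ satisfies $U_{t+1}=-U_t$, and the input is $(1,2k+2,k+1)$-admissible. Thus $b(b+\sigma)/\epsilon=6(k+1)^2$.

{\em The cycle.} Put $z_m=(\kappa_m(s)-k)^+$ for $m\le j$, and $z_{h-1}=z_h=0$. Then
\[
w_m(z_m)\le s<w_m(z_m+2k)\qquad(m\le j).
\]
Suppose that $X_t=z+D^\circ_t$. Every active queue has positive pressure. Every inactive queue other than $j$ has pressure at most $0$. If $j$ is inactive, its pressure is at most $s$. Hence $D^\circ_t$ is the unique maximizer provided that
\begin{equation}
k\sum_{m\ne j,\ m\ {\rm active}}p_m>s .
\label{trap}
\end{equation}
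In that case $X_{t+1}=z+D^\circ_{t+1}$. So if (\ref{trap}) holds for both parities of $t$, the initial state $z+D^\circ_0$ gives
\begin{equation}
K(\pi_G)\ge\frac{\kappa(s)-hk}{6(k+1)^2}.
\label{ratio}
\end{equation}
It remains to choose $s$ and $k$.

{\em Case 1: $\limsup_{s\to\infty}\kappa(s)/s^2=\infty$.} Take $k=\lceil s\rceil$. One of the last two queues is active, and its pressure $w_m(2k)$ exceeds $1$ for large $s$. Thus (\ref{trap}) holds, and (\ref{ratio}) gives $K(\pi_G)=\infty$.

{\em Case 2: $\kappa(s)=O(s^2)$.} Then there are arbitrarily large $r$ with $\kappa(2r)\le5\kappa(r)$. Let $l=\lfloor(h-3)/2\rfloor$, so that at least $l$ queues $m<j$ are active in each slot. Let $k$ be the least positive multiple of $4$ with $k^2l^2\ge32\kappa(r)$.

Divide $[r,2r]$ into $kl/4$ intervals of length $\Delta=4r/(kl)$. On one of them, $[s,s+\Delta]$, the function $\kappa$ increases by at most $16\kappa(r)/(kl)\le kl/2$. Hence all but at most $l/2$ of the queues $m\le j$ satisfy
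\[
\kappa_m(s+\Delta)<\kappa_m(s)+k\le z_m+2k .
\]
When active, such a queue has weight above $s+\Delta$, and so pressure above $\Delta$. The left side of (\ref{trap}) therefore exceeds $k\Delta l/2=2r\ge s$.

As $r\to\infty$ we have $k\to\infty$ and $\kappa(s)\ge\kappa(r)\sim k^2l^2/32$. So (\ref{ratio}) gives $K(\pi_G)\ge l^2/192\ge(h-4)^2/768$.
\eop

\pf{Theorem~\ref{t-quad}}
In this proof $O(1)$ denotes a bound that depends only on $Q$.

{\em The matrix.} We have $P=X\tilde Q$, where $\tilde Q=Q(I-R)^T$. By (\ref{boundary}), $\tilde Q$ has non positive off-diagonal entries. So does $Q$, because $Q_{im}=\sum_{l\ge m}\tilde Q_{il}$ for $i<m$. Thus $G(X)\ge G(|X|)$, and $Q$ is positive definite.

Write $\tilde Q=cI-Q'$ with $Q'\ge0$. Let $X\ge0$ be a left Perron vector of $Q'$, with eigenvalue $\rho$. For this vector, $0<2G(X)=\ip{P}{Y}=(c-\rho)\ip{X}{Y}$. Hence $c>\rho$, and $\tilde Q^{-1}\ge0$ by the Neumann series. It follows that $Y=PC$, where
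\[
C=\tilde Q^{-1}(I-R)^{-1}=\big((I-R)Q(I-R)^T\big)^{-1}
\]
is symmetric and positive definite, with non negative and non decreasing rows.

For $i,m<h$ put $\Gamma_{im}=(e_i+e_h)C(e_m+e_h)^T$. This is a positive definite matrix. Choose $v\in\{\pm1\}^{h-1}$ to maximize $\|v\Gamma^{-1}\|_1$, and call the maximum $\vartheta$. Averaging $v\Gamma^{-1}v^T$ over all sign vectors shows that $\vartheta\ge{\rm tr}\,\Gamma^{-1}$. For $2\le m<h$, the Cauchy--Schwarz inequality gives
\[
\frac1{(\Gamma^{-1})_{mm}}\le(e_m-e_{m-1})\Gamma(e_m-e_{m-1})^T
=C_{mm}-2C_{m-1,m}+C_{m-1,m-1}\le C_{mm}-C_{m-1,m-1}.
\]
The right sides sum to at most $C_{hh}$. Comparing arithmetic and harmonic means,
\begin{equation}
\vartheta\,C_{hh}\ge(h-2)^2 .
\label{trace}
\end{equation}

{\em The input.} Arrivals $a_t$ are Bernoulli with rate $\frac38-\epsilon$, and each queue serves at most one customer per slot. Let $\zeta_t$ equal $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$. If $\zeta_t\ne0$, any set of queues $m<h$ with $v_m=\zeta_t$ may be served. If $\zeta_t=0$, one may serve either queue $h$ alone or any set of the other queues. Choosing queue $h$ in three quarters of the latter slots offers rate $\frac38$ to every queue. So the input is $(\epsilon,1,0)$-admissible.

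{\em The pressures.} Let $\alpha=\sum_{m<h}p_m^+$ and $\beta=p_h^+$. By (\ref{boundary}), the restriction $D\le X_t$ does not lower the maximal total pressure. Hence
\[
\EE[\ip{P_t}{D_t}\mid X_t]=\tfrac14\alpha+\tfrac12\max(\alpha,\beta)\ge\tfrac38(\alpha+\beta)+\tfrac18|\alpha-\beta| .
\]
The drift of $G$ is therefore at most $-\frac18|\alpha-\beta|-\frac14\sum_m p_m^-+O(1)$. Since $G\ge0$, both $|\alpha-\beta|$ and $\sum_m p_m^-$ have time average $O(1)$. Thus
\begin{equation}
P=\sum_{m<h}p_m^+(e_m+e_h)+E,\qquad\overline{\|E\|_1}=O(1).
\label{collapse}
\end{equation}
As $Y=PC$ and $C\ge0$, we get
\begin{equation}
\Bc\ge\overline{y_h}\ge C_{hh}\,\overline{\alpha}-O(1).
\label{last}
\end{equation}

{\em The fluctuations.} For $m<h$, every feasible vector has $d_m+d_h\le1-\frac12\zeta_t^2+\frac12v_m\zeta_t$. So Lemma~\ref{l-fluct} applies to $\phi=y_m+y_h$, with $\omega=2a_t-1+\frac12\zeta_t^2$, $\gamma=2\epsilon$ and $\nu=\frac12$. Let $\psi$ be the vector with components $\overline{sp_m^+}$, $m<h$. By the lemma and (\ref{collapse}),
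\[
\|\psi\Gamma+\mu v\|_\infty\le2\epsilon k^2+O(1).
\]
The number $\vartheta$ is the norm of $\Gamma^{-1}$ from $\ell_\infty$ to $\ell_1$, and it is attained at $v$. Take $k=\lfloor1/(20\epsilon)\rfloor$ and use $\mu\ge k/5$. Then
\[
\overline{\alpha}\ge\|\psi\|_1\ge\vartheta\,(\mu-2\epsilon k^2)-O(1)\ge\frac{\vartheta}{200\epsilon}-O(1).
\]
With (\ref{trace}) and (\ref{last}), this proves the bound on $\Bc$. Letting $\epsilon\to0$ gives the bound on $K(\pi_G)$.
\eop

\end{document}
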